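# The Optimal Radius Profile for Partial Ambiguity with Unobserved Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial ambiguity set mixes a known normal regime with a stress regime that has unknown weight $q$ and lies in a Wasserstein-$p$ ball of radius $r(q)$. We ask which function $r$ is justified by $n$ observations that carry no regime labels. We give a near-linear-time algorithm that returns a center and a number $\hat q$ for which the increasing profile $r(q)^p=4d(1-\hat q/q)$ is valid for all distributions on the $d$-dimensional unit cube. When the normal regime has a bounded density and the stress regime has dimension $k<d$, the radius at the true weight attains the minimax rate, up to logarithmic factors, without knowledge of $k$. This rate changes form at $k=d/2$. Above that threshold, the missing labels add the error of a sample of size $nq^2$ in dimension $2k-d$. Below it, they cost as much as misplacing $n^{k/d}$ stress observations. We also show that the growth of the profile is unavoidable, and we derive guarantees for robust Mean-Variance and Mean-CVaR portfolios.

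## 1 Introduction

An insurer may trust its model of ordinary markets while knowing little about stressed ones. It is then reasonable to confine model ambiguity to the stress regime, as Tang and Yang (2023) proposed. To calibrate such a model, the insurer turns to past returns, which do not record the regime that produced them. A crash can be dated by inspection. A regime in which returns have ordinary size, but are driven by a few common factors, is much harder to see.

Formally, let the returns of $d\ge2$ assets have distribution
$$P_*=(1-q_*)P_N+q_*P_S,$$
where $P_N$ is known, and $q_*\in(0,1]$ and $P_S$ are not. Shyamalkumar and Wang (2026) select portfolios that are robust over
$$\mathcal S=\{(1-q)P_N+qG:\ q\in I,\ W_p(G,P_{S_0})\le r(q)\}.\tag{1}$$
The interval $I$, the center $P_{S_0}$ and the function $r$, which we call the *radius profile*, are inputs to their method. For convenience, they take $r$ to be a bell-shaped beta density. Our question is: **given $n$ unlabeled draws from $P_*$, how small can a valid profile be, and what shape must it have?**

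With labels, the size of the radius is classical. There are about $nq_*$ stress observations. If $P_S$ has dimension $k$, the optimal error in $W_p^p$ is $(nq_*)^{-p/\max(k,2p)}$, up to a logarithm when $k=2p$; see Dudley (1969), Fournier and Guillin (2015), Weed and Bach (2019), and Singh and Póczos (2018). Mohajerin Esfahani and Kuhn (2018) use such bounds to set Wasserstein radii. Without labels, these results give little. For $p=1$, $d\ge3$ and known $q_*$, fitting the mixture to the empirical distribution gives a bound of order $n^{-1/d}/q_*$, which is vacuous for a rare regime.

Mixtures with one known component have been studied for other purposes. Meinshausen and Rice (2006), Blanchard et al. (2010), and Patra and Sen (2016) give lower confidence bounds for the weight, and the last paper also estimates the unknown distribution function on the line. Gadat et al. (2020) estimate a location parameter, and Collier and Dalalyan (2019) a linear functional. Genovese et al. (2012) estimate a smooth manifold amid uniform clutter, in Hausdorff distance. Arias-Castro et al. (2005) count the uniform points that a regular surface can contain, and the order $n^{k/d}$ below corresponds to Lipschitz regularity in their work. We know of no earlier minimax rate in Wasserstein distance for a rare, low-dimensional component, and of no confidence set that adapts to it.

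We provide both. The optimal order of $r(q_*)^p$, up to logarithmic factors, is $\psi_n(q_*)$, where
$$\psi_n(q)=\min\Big\{1,\ (nq)^{-p/\max(k,2p)}+\chi_n(q)\Big\},\qquad
\chi_n(q)=\begin{cases}n^{k/d}/(nq),&k\le d/2,\\ (nq^2)^{-1/2},&d/2\le k\le d/2+p,\\ (nq^2)^{-p/(2k-d)},&k\ge d/2+p.\end{cases}\tag{2}$$
The term $\chi_n$ is the price of the missing labels. For example, take $d=10$ and $k=p=2$. The stress regime can be learned once $nq_*\gg n^{1/5}$, and labels do not improve the rate once $nq_*\ge n^{2/5}$. Both thresholds are far below $\sqrt n$, the order of the sampling noise in the count of a fixed region.

In Section 2, we construct the center and the profile, and bound the radius. In Section 3, we prove lower bounds on its size and growth. Section 4 treats the two portfolio problems, and Section 5 concludes.

**Notation:** Both $P_N$ and $P_S$ are distributions on $\mathcal X=[0,1)^d$, and $P_n$ is the empirical distribution of $n\ge2$ independent draws from $P_*$. For $p\ge1$, $W_p^p$ is the optimal transport cost for $\|\mathbf x-\mathbf y\|_p^p$. The partition of $\mathcal X$ into half-open dyadic cubes of side $2^{-j}$ is $\mathcal D_j$, and these cubes have *level* $j$. We write $\mathrm{TV}$ for total variation distance, and $\mathrm{TV}_j(\mu,\nu)=\frac12\sum_{R\in\mathcal D_j}|\mu(R)-\nu(R)|$. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$, $p$, and the parameters $A$ and $\delta$ introduced below.

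## 2 A Data-Driven Radius Profile

Our method looks for simple regions that hold more observations than $P_N$ can explain. It combines the excess mass idea (see Polonik, 1995) with penalized dyadic trees, as used by Scott and Nowak (2006).

Fix $\delta\in(0,1)$ and let $J=\lceil\log_2n\rceil$. A *tree* $T$ is a nonempty set of dyadic cubes of level at most $J$ that is closed under taking parents. Let $V(T)$ be the union of its leaves, let $T^j$ be the set of its cubes of level at most $j$, and put
$$\ell(T)=\frac2n\Big((d+2)|T|+\log\frac4\delta\Big).$$
For $u\in[0,1]$ and $0\le j\le J$, define
$$M_j(u)=\max_{T,s,t}\Big[(1-s)P_n(V(T))-(1-u+t)P_N(V(T))-\frac{2\ell(T)}t-\frac{2\ell(T^j)}s\Big]_+.\tag{3}$$
The maximum is over trees whose leaves all have level at least $j$, and over $s,t\in\{1,2^{-1},\dots,2^{-J}\}$. When $u\le q_*$, this is a lower confidence bound on the stress mass that can be located to within $2^{-j}$. Finally, let $\omega_j=(1-2^{-p})2^{-(j-1)p}$, so that $\sum_{j=1}^J\omega_j=1-2^{-Jp}$.

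**Algorithm 1: Center and radius profile from unlabeled returns**

1. Start from $u=0$ and repeat the update $u\leftarrow M_0(u)$ a total of $J$ times.
2. For $j=1,\dots,J$, compute $M_j=M_j(u)$. If $M_j>0$, take a maximizer $(T,s,t)$ in (3), and set
$$a(Q)=(1-s)P_n(Q)-(1-u+t)P_N(Q),\qquad b(R)=\sum_{\text{leaves }Q\subseteq R}a(Q)_+\quad(R\in\mathcal D_j).$$
Let $\pi_j$ be $b$ normalized to total mass one. If $M_j=0$, let $\pi_j(R)=P_n(R)$.
3. Give $\mathcal X$ mass one. For $j=1,\dots,J$, divide the mass of each cube of level $j-1$ among its children in proportion to $\pi_j$. If $\pi_j$ vanishes on all these children, use $P_n$ instead. Let $P_{S_0}$ place the final masses at the centers of the cubes in $\mathcal D_J$.
4. **Return** $P_{S_0}$, the number $\hat q=\sum_{j=1}^J\omega_jM_j$, and the profile
$$r(q)=\big(4d\,(1-\hat q/q)\big)^{1/p},\qquad q\ge\hat q,\ q>0.\tag{4}$$

Only cubes that contain an observation receive mass, so Step 3 is well defined. The results below are proved in the next subsection.

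**Proposition 1.** *Given $P_n(Q)$ and $P_N(Q)$ for the at most $n(J+1)$ cubes that contain an observation, Algorithm 1 takes $O(n\log^4n)$ arithmetic operations.*

Validity requires no smoothness or dimension assumption on either regime.

**Theorem 1.** *For all $P_N$, $P_S$ and $q_*$, there is an event $\mathcal E$ of probability at least $1-\delta$ on which*
$$\hat q\le q_*\qquad\text{and}\qquad W_p(P_S,P_{S_0})\le r(q_*).$$

To bound the radius, let $U_i$ be the union of the cubes in $\mathcal D_i$ that have positive $P_S$-mass, and let $T_i$ be the tree with these cubes as leaves. Put $\ell_i=\ell(T_i)$, $\beta_i=P_N(U_i)$, and
$$H_j=\min\big\{\sqrt{\beta_i\ell_i}+\ell_i:\ j\le i\le J,\ \beta_i\le\tfrac12\big\},\qquad \min\emptyset=\infty.$$

**Theorem 2.** *On $\mathcal E$, with an absolute constant $C$,*
$$r(q_*)^p\le Cd\Big[n^{-p}+\sum_{j=1}^J\omega_j\min\Big\{1,\ \sqrt{\frac{\ell_j}{q_*}}+\frac{H_j}{q_*}\Big\}\Big].$$

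The minimum over $i$ in $H_j$ matters. Even the coarse features of $P_S$ may be best learned at a fine scale, where the stress regime occupies little volume.

For an integer $1\le k\le d$ and $A\ge2$, let $\mathcal F(k,A)$ be the class of distributions that charge at most $A2^{ik}$ cubes of $\mathcal D_i$ for every $i\ge0$. Any Lipschitz function of $k$ bounded factors has its law in this class, for a suitable $A$.

**Theorem 3.** *Suppose that $P_N$ has a density bounded by $A$ and that $P_S\in\mathcal F(k,A)$ with $k<d$. Then, on $\mathcal E$,*
$$r(q_*)^p\le C\psi_n(q_*),$$
*with an additional factor $\log n$ if $k=2p$ or $2k-d=2p$.*

**Remark.** The case $k=d$ places no restriction on $P_S$, and the weight is then not identifiable. If $q_*$ is known, replace Step 1 by $u=q_*$. The proofs then go through without the restriction $\beta_i\le\frac12$, and Theorem 3 extends to $k=d$.

### 2.1 Proofs of Results

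#### 2.1.1 Proof of Proposition 1

Fix $j,s,t,u$. Up to an additive constant, the bracket in (3) is the sum of $a(Q)$ over the leaves, minus the sum over $Q\in T$ of
$$c(Q)=\frac{4(d+2)}n\Big(\frac1t+\frac{\mathbf 1\{\mathrm{level}(Q)\le j\}}s\Big).$$
By induction from level $J$, the positive part of the best such value among trees rooted at $Q$ is
$$F(Q)=\Big[\max\Big\{a(Q)\mathbf 1\{\mathrm{level}(Q)\ge j\},\ \sum_{Q'\text{ child of }Q}F(Q')\Big\}-c(Q)\Big]_+.$$
A cube without observations has $F(Q)=0$ and can be skipped. Each recursion therefore costs $O(nJ)$, and the algorithm runs $O(J^3)$ of them. ∎

#### 2.1.2 Proof of Theorem 1

Generate the sample with hidden regime labels. Write $P_n=P_n^N+P_n^S$, where the two terms put mass $1/n$ on each normal and each stress observation, respectively. Let $\mathcal E$ be the event that, for every tree $T$ and every $t\in(0,1]$, with $V=V(T)$,
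$$\big|P_n^N(V)-(1-q_*)P_N(V)\big|\le tP_N(V)+\frac{\ell(T)}t,\qquad
\big|P_n^S(V)-q_*P_S(V)\big|\le tq_*P_S(V)+\frac{\ell(T)}t.\tag{5}$$
We include in $\mathcal E$ the almost sure event that all stress observations lie in $U_J$.

**Lemma 1.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Both $nP_n^N(V)$ and $nP_n^S(V)$ are binomial. Apply Bernstein's inequality (Theorem 7 in the Appendix) with $L=n\ell(T)/2$, and use $\sqrt{2\pi L/n}+L/n\le t\pi+2L/(nt)$. For a given tree, (5) then holds for all $t$ except with probability $4e^{-L}=\delta e^{-(d+2)|T|}$.

A tree with $m$ cubes is determined by listing, in breadth-first order, which children of each cube are present. Hence there are at most $\binom{2^dm}{m-1}\le(e2^d)^m$ such trees. The total failure probability is at most $\delta\sum_{m\ge1}e^{-m}<\delta$. ∎

The next lemma turns a bound on the located mass into a bound on the estimation error.

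**Lemma 2.** *On $\mathcal E$, if $u\le q_*$, then $M_j(u)\le q_*$, and the distribution $\pi_j$ of Step 2 satisfies*
$$\mathrm{TV}_j(\pi_j,P_S)\le1-M_j(u)/q_*.$$

*Proof.* We may assume that $M_j(u)>0$. Let $e=\ell(T)/t+\ell(T^j)/s$ and $|b|=\sum_Rb(R)$, so that $M_j(u)\le|b|-2e$.

Take any nonempty family of cubes $R\in\mathcal D_j$ with $b(R)>0$, and let $W$ be their union. Let $V\subseteq W$ be the union of the leaves $Q\subseteq W$ with $a(Q)>0$. Then $V$ is the union of the leaves of a subtree of $T$, and $W$ is the union of the leaves of a subtree of $T^j$. By (5) and $u\le q_*$,
$$\sum_{R\subseteq W}b(R)\le(1-s)P_n^S(W)+P_n^N(V)-(1-q_*+t)P_N(V)\le q_*P_S(W)+e.$$
Applying this to the cubes with $b(R)>q_*P_S(R)$, if there are any, gives
$$O:=\sum_R\min\{b(R),q_*P_S(R)\}\ge|b|-e.$$
Since $O\le q_*$, we obtain $|b|\le q_*+e$ and $M_j(u)\le O-e\le q_*$. Finally,
$$1-\mathrm{TV}_j(\pi_j,P_S)=\sum_R\min\Big\{\frac{b(R)}{|b|},P_S(R)\Big\}\ge\frac O{q_*+e}\ge\frac{O-e}{q_*}\ge\frac{M_j(u)}{q_*}.\qquad∎$$

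We now prove the theorem. By Lemma 2 and induction, every iterate in Step 1 is at most $q_*$. Hence $M_j\le q_*$ for all $j$, and $\hat q\le q_*$.

Put $\eta_j=1-M_j/q_*$ and $\tau_j=\mathrm{TV}_j(P_{S_0},P_S)$. In every cube of level $j-1$ that both charge, $P_{S_0}$ and $\pi_j$ divide their mass among the children in the same proportions. Therefore
$$\mathrm{TV}_j(P_{S_0},\pi_j)=\mathrm{TV}_{j-1}(P_{S_0},\pi_j)\le\tau_{j-1}+\eta_j,$$
which gives $\tau_j-\tau_{j-1}\le2\eta_j$. By Lemma 5 in the Appendix and the inequality $2^{-(j-1)p}\le2\omega_j$,
$$W_p^p(P_S,P_{S_0})\le4d\Big(\sum_{j=1}^J\omega_j\eta_j+2^{-Jp}\Big)=4d\Big(1-\frac{\hat q}{q_*}\Big).\tag{6}$$
∎

#### 2.1.3 Proof of Theorem 2

Let $j\le i\le J$ and $u\le q_*$. Since $P_n^S(U_i)=P_n^S(\mathcal X)$, we can apply the second inequality in (5) to the tree $\{\mathcal X\}$, and the first to $T_i$. This gives
$$P_n(U_i)\ge q_*+(1-q_*)\beta_i-sq_*-\frac{\ell_0}s-t\beta_i-\frac{\ell_i}t.$$
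Use $T=T_i$ in (3), noting that $T_i^j=T_j$ and $\ell_0\le\ell_j\le\ell_i$. We obtain
$$q_*-M_j(u)\le(q_*-u)\beta_i+\Big(2s(q_*+\beta_i)+\frac{3\ell_j}s\Big)+\Big(2t\beta_i+\frac{3\ell_i}t\Big).$$
For $0\le x\le2$ and $\ell\ge2/n$, the grid contains a point $t$ within a factor of two of $\min\{1,\sqrt{\ell/x}\}$. At that point, $2tx+3\ell/t\le C(\sqrt{x\ell}+\ell)$. Choosing $s$ and $t$ in this way, and choosing $i$ to attain $H_j$, yields
$$q_*-M_j(u)\le\tfrac12(q_*-u)+C\big(\sqrt{q_*\ell_j}+H_j\big).\tag{7}$$
Iterating (7) with $j=0$ shows that the output of Step 1 satisfies
$$q_*-u\le2^{-J}+2C\big(\sqrt{q_*\ell_0}+H_0\big).$$
Since $2^{-J}\le\ell_0\le H_0\le H_j$, another use of (7) gives $\eta_j\le C'(\sqrt{\ell_j/q_*}+H_j/q_*)$. Also $\eta_j\le1$, and the equality in (6) completes the proof. ∎

#### 2.1.4 Proof of Theorem 3

We use an elementary fact. For fixed $\kappa\ge0$ and all $N>0$,
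$$\sup_{j\ge0}\,2^{-jp}\min\Big\{1,\sqrt{2^{j\kappa}/N}\Big\}\asymp\min\big\{1,N^{-p/\max(\kappa,2p)}\big\}.\tag{8}$$
Indeed, the largest term is at $j=0$ if $N\le1$ or $\kappa\le2p$, and near $2^{j\kappa}=N$ otherwise. If $\kappa\ne2p$, the terms decay geometrically away from the largest, so their sum has the same order. If $\kappa=2p$, summing over $1\le j\le J$ costs at most a factor $J$.

The assumptions give $\ell_i\lesssim2^{ik}/n$ and $\beta_i\le A^22^{-i(d-k)}$. Thus $\beta_i\le\frac12$ for $i\ge i_0:=\lceil\log_2(2A^2)\rceil$. We may assume that $J\ge i_0$, since otherwise $n$ is bounded and the claim is trivial.

If $k\ge d/2$, take $i=\max(j,i_0)$ to get
$$H_j\lesssim\sqrt{2^{j(2k-d)}/n}+2^{jk}/n.$$
If $k<d/2$, take $i=\max(j,i_0,\lceil(\log_2n)/d\rceil)$. Then $\beta_i\lesssim2^{ik}/n$, and so
$$H_j\lesssim n^{k/d}/n+2^{jk}/n.$$
Insert these bounds into Theorem 2. The terms $2^{jk}/(nq_*)$ are absorbed because $\min(1,x)\le\min(1,\sqrt x)$. Now sum, using (8) with $(\kappa,N)=(k,nq_*)$ and, in the first case, also with $(\kappa,N)=(2k-d,nq_*^2)$. ∎

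## 3 Optimality of the Radius Profile

Throughout this section, $P_N$ is uniform on $\mathcal X$. We first show that knowing $q_*$, $k$ and $A$ does not lead to a substantially better center.

**Theorem 4.** *Let $1\le k\le d$, $0<q_*\le\frac12$ and $n\ge112$. For every estimator $\tilde P$,*
$$\sup_{P_S\in\mathcal F(k,A)}\Pr\Big(W_p^p(\tilde P,P_S)\ge\frac{c\,\psi_n(q_*)}{\Lambda}\Big)\ge\frac18,$$
*where $\Lambda=1$ if $k>d/2$, and $\Lambda=(\log n)^{1-k/d}$ if $k\le d/2$.*

Hence any radius that is valid with probability $1-\delta$ has $p$-th power at least $c\psi_n(q_*)/\Lambda$ with worst-case probability at least $\frac18-\delta$. For $k>d/2$, apart from the two critical cases of Theorem 3, the bounds match up to constants.

We next turn to the shape of the profile. For $q\ge q_*$, (4) can be written as
$$r(q)^p=4d\Big(1-\frac{q_*}q\Big)+\frac{q_*}q\,r(q_*)^p.$$
The first term cannot be avoided, even if the set is only required to contain the mixture $P_*$.

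**Theorem 5.** *Fix $\bar q\le1$. Consider any data-driven set of the form (1) whose interval $I$ has right endpoint $\bar q$. Suppose that it contains $P_*$ with probability at least $1-\delta$ for every stress distribution and every $q_*\le\bar q$. If $q_*<\bar q$ and $P_S\in\mathcal F(k,A)$ with $k<d$, then, with probability at least $1-\delta$,*
$$r(\bar q)+W_p(P_{S_0},P_S)\ge c\,(1-q_*/\bar q)^{1/p}.$$

In particular, suppose that such a profile covers $P_S$ at the true weight and is constant or peaks there. Then $r(q_*)$ stays bounded away from zero however large the sample is.

### 3.1 Proofs of Results

#### 3.1.1 A stress regime that cannot be detected

Index the children of each dyadic cube $Q$ by $\{0,1\}^k\times\{0,1\}^{d-k}$, and attach to $Q$ an independent uniform mark $\xi_Q\in\{0,1\}^{d-k}$. Select $\mathcal X$. Whenever $Q$ is selected, also select the $2^k$ children whose second index is $\xi_Q$. Given the marks, let $\Gamma$ be the law of the point obtained by descending through uniformly chosen selected children.

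Averaged over the marks, this point has independent uniform binary digits, so $\mathbb E\Gamma$ is the uniform distribution. In particular, $\Gamma$ almost surely gives no mass to dyadic boundaries, and it charges exactly $2^{ik}$ cubes of level $i$.

Let $\Pi_{N,m}$ be the law, averaged over $\Gamma$, of a Poisson process with intensity measure $NP_N+m\Gamma$.

**Lemma 3.** *There is $c=c(d)>0$ such that $\mathrm{TV}(\Pi_{N,m},\Pi_{N,0})\le\frac14$ whenever $N>0$ and $m\le c\,g(N)$, where*
$$g(N)=\begin{cases}\sqrt N,&k>d/2,\\ N^{k/d}\,(\log(e+N))^{k/d-1},&k\le d/2.\end{cases}$$

The likelihood ratio below obeys the recursion of a directed polymer on a hierarchical lattice; see Lacoin and Moreno (2010). Arias-Castro et al. (2008) use random paths in a related way to prove detection lower bounds. For $k<d/2$, rare close pairs of points inflate the second moment, so we use a symmetrized fractional moment.

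*Proof.* Take $c\le1$, so that $m^2\le1+N$. Put $D=\lceil\log_2(8+8N)\rceil$, $a=N2^{-Dd}$ and $b=m2^{-Dk}$.

*Step 1: truncation.* Condition on the marks of levels below $D$. The selected cubes of level $D$ independently receive a Poisson$(b)$ number of extra points. When a cube receives exactly one, that point is uniform in the cube.

Let $\Pi'$ be the law obtained by instead adding one uniform point with probability $b$, and none otherwise. The Poisson$(b)$ and Bernoulli$(b)$ laws are within $b^2$ in total variation. Therefore
$$\mathrm{TV}(\Pi_{N,m},\Pi')\le2^{Dk}b^2=m^22^{-Dk}\le\tfrac18.$$

*Step 2: the recursion.* Work under $\Pi_{N,0}$. Let $L_i$ be the likelihood ratio of the points in a cube of level $i$ under $\Pi'$, given that the cube is selected. Then
$$L_D=1-b+\frac{bX}a,\quad X\sim\mathrm{Poisson}(a),\qquad L_{i-1}=\frac1{2^{d-k}}\sum_{y=1}^{2^{d-k}}\ \prod_{z=1}^{2^k}L_i^{(y,z)},\tag{9}$$
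where the $L_i^{(y,z)}$ are independent copies of $L_i$. Also, $L_0=d\Pi'/d\Pi_{N,0}$.

*Step 3: moment inequalities.* For $1<\zeta\le2$, let $v(Y)=\mathbb E|Y-Y'|^\zeta$, where a prime denotes an independent copy. As in von Bahr and Esseen (1965), we start from
$$\tfrac12\big(|x+y|^\zeta+|x-y|^\zeta\big)\le(x^2+y^2)^{\zeta/2}\le|x|^\zeta+|y|^\zeta.\tag{10}$$
For independent nonnegative $Y$ and $Z$, it gives
$$v(Y+Z)\le v(Y)+v(Z),\qquad v(YZ)\le v(Y)\,\mathbb EZ^\zeta+v(Z)\,\mathbb EY^\zeta.$$
The first inequality uses the symmetry of $Y-Y'$. For the second, write
$$YZ-Y'Z'=(Y-Y')\frac{Z+Z'}2+(Z-Z')\frac{Y+Y'}2.$$
Exchanging $Y$ and $Y'$ changes the sign of the first term only, so (10) applies, and convexity bounds the moments of the two averages.

If $\mathbb EY=1$, then Jensen's inequality and (10) also give $\mathbb EY^\zeta\le\mathbb E|1+Y-Y'|^\zeta\le1+v(Y)$. By induction, a product of $h$ independent copies of $Y$ has $v$-value at most $h\,v(Y)(1+v(Y))^{h-1}$. Applying these facts to (9), with $v_i=v(L_i)$, we get
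$$v_{i-1}\le\lambda v_i\exp(2^kv_i),\qquad\lambda=2^{k-(\zeta-1)(d-k)}.\tag{11}$$
Since $X-X'$ is an integer, $\mathbb E|X-X'|^\zeta\le\mathbb E(X-X')^2=2a$. Hence
$$v_D\le2b^\zeta a^{1-\zeta}=2\theta\lambda^{-D},\qquad\theta=m^\zeta/N^{\zeta-1}.$$

*Step 4: choice of $\zeta$.* If $k>d/2$, take $\zeta=2$. Then $\lambda\ge2$ and $\theta\le c$. If $k\le d/2$, take $\zeta=d/(d-k)$. Then $\lambda=1$ and $\theta\le c/\log(e+N)$. In both cases, for small enough $c$,
$$2^{k+2}\theta\sum_{i=1}^D\lambda^{-i}\le\log2.$$
Backward induction in (11) now gives
$$v_i\le2\theta\lambda^{-i}\exp\Big(2^k\sum_{h>i}v_h\Big)\le4\theta\lambda^{-i}.$$
Thus $\mathrm{TV}(\Pi',\Pi_{N,0})=\frac12\mathbb E|L_0-1|\le\frac12(4\theta)^{1/\zeta}\le\frac18$ for small $c$. Together with Step 1, this proves the lemma. ∎

#### 3.1.2 Proof of Theorem 4

We use Assouad's method. Fix $j\ge0$, and let $z_1,\dots,z_K$, with $K=2^{jk}$, be the points of $2^{-j}\mathbb Z^d\cap\mathcal X$ whose last $d-k$ coordinates vanish. With $\mathbf e_1,\mathbf e_2$ the first two basis vectors, put
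$$z_i^y=z_i+y\,2^{-j-1}\mathbf e_1,\qquad Q_i^y=z_i^y+[0,2^{-j-2})^d\quad(y=0,1),\qquad z_0=2^{-j-1}\mathbf e_2.$$
The $2K$ cubes $Q_i^y$ and the set $\{z_0\}$ are separated by at least $2^{-j-2}$ in the maximum norm.

**Lemma 4.** *For $\sigma\in\{0,1\}^K$, let $P_\sigma$ be a possibly random element of $\mathcal F(k,A)$ carried by these $2K+1$ sets, with*
$$P_\sigma(Q_i^{\sigma_i})-P_\sigma(Q_i^{1-\sigma_i})=\epsilon/K\quad\text{for all }i.$$
*Let $\mathbb P_\sigma$ be the averaged law of a Poisson process with intensity $2n((1-q_*)P_N+q_*P_\sigma)$. Suppose that $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le\frac12$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then every estimator based on $n\ge112$ draws satisfies*
$$\sup_{P_S\in\mathcal F(k,A)}\Pr\Big(W_p^p(\tilde P,P_S)\ge2^{-(j+3)p}\frac{\epsilon}{16}\Big)\ge\frac18.$$

*Proof.* Apply the estimator to $n$ randomly chosen points of the process. By Chebyshev's inequality, there are too few points with probability at most $2/n$, in which case we use an arbitrary estimate.

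Let $\phi$ send each point to the nearest of the $2K+1$ sets in the maximum norm. If $\mathbf x$ lies in one of these sets and $\phi(\mathbf y)\ne\phi(\mathbf x)$, then $\|\mathbf x-\mathbf y\|_p\ge2^{-j-3}$. Hence
$$W_p^p(\tilde P,P_\sigma)\ge2^{-(j+3)p}\,\mathrm{TV}(\tilde P\circ\phi^{-1},P_\sigma\circ\phi^{-1}).$$
Estimate $\sigma_i$ by the index of whichever of $Q_i^0,Q_i^1$ receives more mass from $\tilde P\circ\phi^{-1}$. If a fraction $F$ of these estimates is wrong, the total variation on the right is at least $\epsilon F/2$.

For uniformly distributed $\sigma$, each estimate is wrong with probability at least $\frac12(1-\frac12)=\frac14$. Since $0\le F\le1$, it follows that $\Pr(F\ge\frac18)\ge\frac17$. Finally, $\frac17-\frac2n\ge\frac18$. ∎

We apply the lemma to two families, writing $\delta_z$ for a point mass. The first is
$$P_\sigma=\frac1{2K}\sum_{i=1}^K\Big[(1+\epsilon)\,\delta_{z_i^{\sigma_i}}+(1-\epsilon)\,\delta_{z_i^{1-\sigma_i}}\Big],$$
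which lies in $\mathcal F(k,2)$. Changing $\sigma_i$ exchanges two Poisson means $(1\pm\epsilon)nq_*/K$. The Hellinger affinity of the two laws is
$$\exp\Big(-\frac{nq_*}K\big(\sqrt{1+\epsilon}-\sqrt{1-\epsilon}\big)^2\Big)\ge1-\frac{2\epsilon^2nq_*}K,$$
so their total variation distance is at most $2\epsilon\sqrt{nq_*/K}$. We may therefore take $\epsilon=\min\{1,\frac14\sqrt{2^{jk}/(nq_*)}\}$. Optimizing over $j$ with (8) gives a lower bound of order $\min\{1,(nq_*)^{-p/\max(k,2p)}\}$.

The second family is
$$P_\sigma=(1-\epsilon)\,\delta_{z_0}+\frac\epsilon K\sum_{i=1}^K\Gamma_i,$$
where the $\Gamma_i$ are independent copies of $\Gamma$, rescaled into $Q_i^{\sigma_i}$. It charges at most $2^{hk}+1$ cubes of each level $h$, so it lies in $\mathcal F(k,2)$. Under $\mathbb P_\sigma$, the points in the different cubes $Q_i^y$, and those outside all of them, are independent. Changing $\sigma_i$ exchanges rescaled copies of $\Pi_{N,m}$ and $\Pi_{N,0}$ in $Q_i^0$ and $Q_i^1$, where
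$$N=2n(1-q_*)2^{-(j+2)d},\qquad m=2nq_*\epsilon/K.$$
By Lemma 3, the hypothesis of Lemma 4 holds with $\epsilon=\min\{1,cKg(N)/(2nq_*)\}$.

If $k>d/2$, then $\epsilon\asymp\min\{1,\sqrt{2^{j(2k-d)}/(nq_*^2)}\}$, and (8) gives a lower bound of order $\min\{1,\chi_n(q_*)\}$. If $k\le d/2$, the choice $j=0$ gives one of order $\min\{1,\chi_n(q_*)/\Lambda\}$. The larger of the bounds from the two families proves the theorem. ∎

#### 3.1.3 Proof of Theorem 5

Choose $i$ with $3^dA2^{-i}\le\frac12$. Let $F$ be the union of the cubes in $\mathcal D_i$ that neither lie in $U_i$ nor touch it. Then $P_N(F)\ge\frac12$, and $F$ is at distance at least $2^{-i}$ from $U_i$. Take a cube $Q\subset F$ of volume $\eta\le\frac14$, and put
$$G=\frac{q_*}{\bar q}P_S+\Big(1-\frac{q_*}{\bar q}\Big)P_N(\,\cdot\mid Q^c),\qquad P'=(1-\bar q)P_N+\bar qG.$$
Since $G(F)\ge\frac14(1-q_*/\bar q)$, we have $W_p^p(G,P_S)\ge2^{-ip-2}(1-q_*/\bar q)$.

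Next, $P'(Q)=(1-\bar q)P_N(Q)$, so $P'$ has no representation with a stress weight below $\bar q$. Thus $P'\in\mathcal S$ forces $W_p(G,P_{S_0})\le r(\bar q)$, and the triangle inequality then gives the asserted bound. That bound therefore holds with probability at least $1-\delta$ when the data come from $P'$.

Finally, $\mathrm{TV}(P',P_*)\le\eta$, so the bound holds with probability at least $1-\delta-n\eta$ when the data come from $P_*$. Let $\eta\to0$. ∎

## 4 Mean-Variance and Mean-CVaR Disutility Functions

Let $\Delta$ be the simplex of long-only portfolios, and let $\mathbf R$ be the vector of returns. Following Shyamalkumar and Wang (2026), we consider
$$D_P(\mathbf x)=\mathrm{Var}_P(\mathbf x'\mathbf R)-\gamma\,\mathbb E_P(\mathbf x'\mathbf R)\quad\text{with }p=2,$$
and
$$D_P(\mathbf x)=\mathbb E_P(-\mathbf x'\mathbf R)+\rho\inf_\tau\Big\{\tau+\frac{\mathbb E_P(-\mathbf x'\mathbf R-\tau)_+}{1-\alpha}\Big\}\quad\text{with }p=1.$$
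Let $\mathcal S$ be the set (1) built from Algorithm 1, with $I=[\hat q,\bar q]$ and with $G$ ranging over distributions on $\mathbb R^d$. The weight $q=0$, if present, contributes only $P_N$.

**Theorem 6.** *The set $\mathcal S$ is convex. On $\mathcal E$, if $q_*\le\bar q\le1$, then any minimizer $\hat{\mathbf x}$ of $\sup_{P\in\mathcal S}D_P$ over $\Delta$ satisfies*
$$D_{P_*}(\hat{\mathbf x})\le\sup_{P\in\mathcal S}D_P(\hat{\mathbf x})\le\min_{\mathbf x\in\Delta}D_{P_*}(\mathbf x)+C\,\bar q\,r(\bar q),$$
*where $C$ depends only on $d$ and the parameters of the disutility function.*

The min-max reformulations of Shyamalkumar and Wang rest on Sion's minimax theorem. That theorem needs $\mathcal S$ to be convex, which they do not verify for a general profile. Theorem 6 supplies this hypothesis for (4). Their inner maximization over $q$ also becomes concave, because $qr(q)^p$ is affine and $qr(q)$ is concave.

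The endpoint $\bar q$ may come from judgment. If $k$ and $A$ are known, it can also come from the data. Let $\Psi(q)$ be the upper bound of Theorem 3 at weight $q$, and let $\bar q$ be the largest $q\le1$ with $r(q)^p\le\Psi(q)$. On $\mathcal E$ we have $\bar q\ge q_*$, and so $r(\bar q)^p\le\Psi(\bar q)\le\Psi(q_*)$. Once $\Psi(q_*)\le2d$, this also gives $\bar q\le2\hat q\le2q_*$. The excess disutility in Theorem 6 is then $O(q_*\Psi(q_*)^{1/p})$.

### 4.1 Proof of Theorem 6

Mix two members of $\mathcal S$, with stress parts $(q_1,G_1)$ and $(q_2,G_2)$, in proportions $\theta$ and $1-\theta$. The result has weight $q=\theta q_1+(1-\theta)q_2$, and its stress distribution satisfies $qG=\theta q_1G_1+(1-\theta)q_2G_2$. Mixing the optimal couplings gives
$$qW_p^p(G,P_{S_0})\le4d\big[\theta(q_1-\hat q)+(1-\theta)(q_2-\hat q)\big]=qr(q)^p.$$
Hence $\mathcal S$ is convex.

By Theorem 1, $P_*\in\mathcal S$, which gives the first inequality. For any $P=(1-q)P_N+qG$ in $\mathcal S$,
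$$P-P_*=q(G-P_{S_0})+q_*(P_{S_0}-P_S)+(q-q_*)(P_{S_0}-P_N).\tag{12}$$
Each of $qr(q)$, $q_*r(q_*)$ and $|q-q_*|$ is at most $\bar qr(\bar q)$. For the last, use $\bar q-\hat q=\bar qr(\bar q)^p/(4d)$ and $r^p\le4d$.

The functions $\mathbf x'\mathbf R$ and $(-\mathbf x'\mathbf R-\tau)_+$ are 1-Lipschitz. Their integrals against each difference of distributions in (12) are therefore bounded by the corresponding $W_p$ distance. For $p=2$, the same holds for $(\mathbf x'\mathbf R)^2$ up to a constant, by the Cauchy–Schwarz inequality, since $P_{S_0}$ lives on $\mathcal X$ and all these distances are at most $2\sqrt d$.

It follows that $|D_P(\mathbf x)-D_{P_*}(\mathbf x)|\le C\bar qr(\bar q)$ uniformly over $\mathbf x\in\Delta$ and $P\in\mathcal S$. This gives the second inequality. ∎

## 5 Conclusion

When regimes are not observed, a valid and nearly optimal transport budget $qr(q)^p$ is proportional to the stress mass $q-\hat q$ that the data have not located. This gives an increasing radius profile and a convex ambiguity set. The radius at the true weight adapts to the dimension of the stress regime and has the order (2).

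Logarithmic gaps remain between our bounds. There is a factor $(\log n)^{1-k/d}$ when $k\le d/2$, and a factor $\log n$ when $k=2p$ or $2k-d=2p$. We have assumed bounded, independent returns and have not optimized constants, so the profile may be conservative in small samples. Our lower bounds concern sets that must contain the true distribution. They do not rule out smaller regret for a particular portfolio problem.

## 6 Appendix

### 6.1 Standard results used in Section 2

**Theorem 7** (Bernstein's inequality; see Theorem 2.10 in Boucheron et al., 2013). *If $X$ is binomial with parameters $n$ and $\pi$, and $L>0$, then $|X/n-\pi|\le\sqrt{2\pi L/n}+L/n$ with probability at least $1-2e^{-L}$.*

The following is a form of the usual dyadic transport bound; see Weed and Bach (2019).

**Lemma 5.** *For distributions $\mu,\nu$ on $\mathcal X$ and $\tau_j=\mathrm{TV}_j(\mu,\nu)$,*
$$W_p^p(\mu,\nu)\le d\Big(\sum_{j=1}^J2^{-(j-1)p}(\tau_j-\tau_{j-1})+2^{-Jp}\Big).$$

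*Proof.* Couple as much mass as possible within each cube of level $J$. Then couple as much of the remainder as possible within each cube of level $J-1$, and so on. After a cube $R$ has been treated, the total mass coupled inside it is $\min\{\mu(R),\nu(R)\}$. The mass newly coupled at level $j-1$ is therefore $\tau_j-\tau_{j-1}$, and it costs at most $d2^{-(j-1)p}$ per unit. The mass coupled at level $J$ costs at most $d2^{-Jp}$ in total. ∎
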